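# A short proof of sharp training-conditional coverage under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pournaderi (2026a) bounded the training-conditional miscoverage of weighted split conformal prediction in terms of the chi-squared divergence of the shift and a tail average of the likelihood ratio. We give a shorter, self-contained proof under the same hypotheses, with slightly better constants. The original argument carries an unknown parameter, created by atoms of the score, through every variance and range estimate and then optimizes it away. Multiplying one indicator by a constant removes this parameter at the start. What remains is Markov's inequality and a few elementary estimates. The same device removes a supremum and one population functional from the associated Bentkus certificate. We also give a short proof of the accompanying lower bound, including its dependence on the confidence level.

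## 1 Introduction

The user of a conformal prediction set has one calibration sample and lives with the error rate it produces. That rate, the training-conditional miscoverage $P_e$, is random. For a set calibrated on $m$ points at nominal miscoverage $\alpha$, one therefore asks how likely it is that $P_e>\alpha+\gamma$. Without distribution shift the probability is at most $e^{-2m\gamma^2}$ (Vovk, 2012).

When the covariate law changes between calibration and testing, the scores are weighted by the likelihood ratio $v$ (Tibshirani et al., 2019). The main theorem of Pournaderi (2026a), restated as Theorem 1 below, answers the same question for the weighted quantile. It gives a Hoeffding-type bound, a Bernstein-type bound scaled by $\sup v$, and a finer bound scaled by a tail average of $v$. None of them assumes anything about the score distribution. This paper simplifies the proof of all three.

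**A running example.** Take $\alpha=0.05$ and $\gamma=0.01$, and let the score be $1$ with test probability $0.2$ and $0$ otherwise. One would like to work with an upper tail of the score of probability $\alpha+\gamma=0.06$, but there is none. The existing proof uses the next larger tail, whose probability exceeds $\alpha$ by $t=0.15$. We keep that tail and count each of its points with the factor $0.3$, which brings its mass to $0.06$.

**The existing proof.** Pournaderi (2026a, Appendix A) reduces under-coverage to a deviation of an i.i.d. sum whose terms have mean $-t$. The *deficit* $t$ is known only to lie in $[\gamma,1-\alpha]$. Hoeffding's inequality gives the first bound. Each of the other two needs a variance and a range that depend on $t$, an application of Bernstein's inequality, and a check that the resulting exponent is monotone in $t$. The last bound also uses the Hardy–Littlewood rearrangement inequality and an estimate for the increments of an integrated quantile function.

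**Contributions.**

- **A proof with no deficit (Section 3).** Our summands have mean exactly $-\gamma$ for every score distribution, and we do not centre them. Both monotonicity arguments, the rearrangement inequality and the increment estimate disappear. The proof quotes no concentration inequality other than Markov's.
- **A simpler certificate (Section 3).** The Bentkus bound of Pournaderi (2026a) is a supremum over all deficits. We show that its single term $t=\gamma$ is always a valid bound.
- **A Bernoulli lower bound (Section 4).** The lower bound of that paper reduces to a comparison of two coins, with no case analysis on score distribution functions.

**Related work.** The passage to a fixed population quantile is not ours. Duchi (2025, Sections 2.1 and 2.3) uses it for unweighted scores, following Vovk (2012), and his proof already contains the deficit and a monotonicity step. Pournaderi (2026a) extends it by putting the weights inside the summands. Earlier guarantees under shift came from rejection sampling (Park et al., 2022) and from uniform convergence (Pournaderi and Xiang, 2024).

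Among later results, Theorem 3.2(a) of Pournaderi (2026b) is a coarser bound for continuous scores, and Proposition 3.5 of Pournaderi (2026c) is uniform in the threshold but has an unspecified constant. Neither implies Theorem 1, and we know of no proof of it besides the original.

Our tools are classical. Reaching an exact size with a $[0,1]$-valued function is the idea of randomized Neyman–Pearson tests (Lehmann and Romano, 2005, Section 3.2). The pointwise bound on the tail moment comes from Rockafellar and Uryasev (2000), whose formula Pournaderi (2026a) uses for estimation. The exponential moment estimates are those behind the inequality of Hoeffding (1963) and the uncentred form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). Our contribution is the choice of summand that lets these tools apply directly.

## 2 Setting

We use the notation of Pournaderi (2026a). A real-valued score function $s$ is fixed, and $S=s(Z)$. The calibration points $Z_1,\dots,Z_m$ are i.i.d. with law $P$. The test law $Q$ has density $v=dQ/dP\le B$, so $\mathbb E_P[vf]=\mathbb E_Q f$ for bounded $f$. Under covariate shift, $v$ depends only on the covariate $X$ in $Z=(X,Y)$. Put $v_i=v(Z_i)$ and $S_i=s(Z_i)$.

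A threshold $\tau$ has miscoverage $P_e(\tau)=Q(S>\tau)$. For $u\in(0,1)$, the quantile $q_Q(u)=\inf\{\tau:Q(S\le\tau)\ge u\}$ satisfies

$$
Q\big(S>q_Q(u)\big)\ \le\ 1-u\ \le\ Q\big(S\ge q_Q(u)\big). \tag{1}
$$

For $\beta\in(0,1)$, the weighted quantile is

$$
\widehat\tau(\beta)=\inf\Big\{\tau:\ \sum_i v_i\mathbf 1\{S_i\le\tau\}\ge\beta\sum_i v_i\Big\},
$$

with $\widehat\tau(\beta)=+\infty$ if all the weights vanish. By right-continuity,

$$
\sum_i v_i\mathbf 1\{S_i>\widehat\tau(\beta)\}\ \le\ (1-\beta)\sum_i v_i. \tag{2}
$$

The threshold of Tibshirani et al. (2019) adds the test weight at $+\infty$ and so is at least $\widehat\tau(\beta)$. The upper bounds below therefore hold for their set as well.

## 3 Training-conditional bounds without a deficit

**Why one rescaling suffices.** Let $\alpha=1-\beta$ and $0<\gamma<\beta$, and define

$$
q=q_Q(\beta-\gamma),\qquad h=\frac{\alpha+\gamma}{Q(S\ge q)}\,\mathbf 1\{S\ge q\},\qquad U=v\,(\alpha-h). \tag{3}
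$$

Under-coverage by more than $\gamma$ forces the tail $\{S\ge q\}$ to carry at most a fraction $\alpha$ of the calibration weight. This remains true if its indicator is replaced by a smaller function, and $h$ is a smaller function with test mean exactly $\alpha+\gamma$. From then on we use only that $0\le h\le1$ and $\mathbb E_Qh=\alpha+\gamma$, and the score plays no further part.

**The functionals.** Let $F_v^{-1}$ be the quantile function of $v$ under $Q$, and set

$$
K^2=\mathbb E_Qv=1+\chi^2(Q\|P),\qquad \rho_\alpha=F_v^{-1}(1-\alpha),
$$

$$
\Lambda(\alpha)=\int_{1-\alpha}^1F_v^{-1}(u)\,du,\qquad \sigma_\alpha^2=\alpha^2K^2+(1-2\alpha)\Lambda(\alpha).
$$

**Theorem 1** (Pournaderi, 2026a, Theorem 1). *Let $v=dQ/dP\le B$, $\beta\in(0,1)$, $\alpha=1-\beta$ and $\gamma>0$. The probability $\pi=\mathbb P\big(P_e(\widehat\tau(\beta))>\alpha+\gamma\big)$ satisfies*

$$
\pi\le\exp\big(-2m\gamma^2/B^2\big), \tag{4}
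$$

$$
\pi\le\exp\Big(-\frac{m\gamma^2}{2B\alpha(1-\alpha)+\frac83B\gamma}\Big), \tag{5}
$$

*and, when $\alpha\le1/2$,*

$$
\pi\le\exp\Big(-\frac{m\gamma^2}{2\sigma_\alpha^2+\big(2(1-2\alpha)\rho_\alpha+\frac23\alpha B\big)\gamma+\frac23\gamma^2}\Big). \tag{6}
$$

*For $\delta\in(0,1)$ and $L=\log(1/\delta)$, it follows that $\pi\le\delta$ when $\gamma$ equals*

$$
\gamma_m(\delta)=\min\Big\{B\sqrt{\tfrac{L}{2m}},\ \ \tfrac{4BL}{3m}+\sqrt{\big(\tfrac{4BL}{3m}\big)^2+\tfrac{2B\alpha(1-\alpha)L}{m}}\Big\}. \tag{7}
$$

*The second entry of the minimum does not exceed $\frac{8BL}{3m}+\sqrt{2B\alpha(1-\alpha)L/m}$.*

The proof (Appendix A) applies Markov's inequality to the exponential of $\sum_iU(Z_i)$, which gives

$$
\pi\le\exp\Big(-\frac{m\gamma^2}{2W}\Big)\qquad\text{for } W=\frac{B^2}4\ \text{ and for }\ W=\mathbb E_PU^2+\frac{\alpha B\gamma}3. \tag{8}
$$

The first case is (4). The second gives both (5) and (6) once $\mathbb E_PU^2$ is bounded.

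**Remark 2** (Constants). The proof gives (5) with $2$ in place of $\frac83$, and (6) without the term $\frac23\gamma^2$. That term comes from centring the summands, which raises their upper bound above $\alpha B$.

For PAC calibration the quantile is run at an inflated level. The second half of the next statement uses the following case of Theorem 1.1 of Bentkus (2004). If $T_1,\dots,T_m$ are independent and centred, with $T_i\le b$ and $\operatorname{Var}T_i\le V$ for some $b,V>0$, then

$$
\mathbb P\Big(\sum_iT_i\ge x\Big)\le\mathrm{Bk}_m(x;V,b).
$$

Here $\mathrm{Bk}_m(\,\cdot\,;V,b)$ is $e^2/2$ times the least log-concave majorant of $x\mapsto\mathbb P(\sum_{i\le m}\eta_i\ge x)$, where the $\eta_i$ are i.i.d., centred, and take the two values $b$ and $-V/b$.

**Corollary 3** (PAC calibration). *Let $v\le B$ and $0<\gamma<\alpha\le1/2$. Put $a=\alpha-\gamma$, and take any $V\ge a^2K^2+(1-2a)\Lambda(\alpha)$. Then*

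$$
\mathbb P\big(P_e(\widehat\tau(1-a))>\alpha\big)\le\min\Big\{\exp\Big(-\frac{m\gamma^2}{2V+\frac23aB\gamma}\Big),\ \ \mathrm{Bk}_m\big(m\gamma;\,V,\,aB+\gamma\big)\Big\}.
$$

With the smallest allowed $V$, the first bound implies Corollary 5(i) of Pournaderi (2026a). The second is the term $t=\gamma$ of the supremum in Proposition 6 there. That paper notes that the supremum can be attained at other values of $t$, so a monotonicity argument could not give this conclusion.

## 4 Lower bounds and sharpness

A threshold rule is any measurable function $\widehat\tau\in[-\infty,\infty]$ of the pairs $(X_i,S_i)_{i\le m}$ and an independent random seed. Fix covariate laws $P_X,Q_X$ with ratio $v\le B$. Given two conditional laws of $S$ given $X$, indexed by $j=0,1$, let $\mathbb P_j$ be the law of the sample and seed, and let $P_e^{(j)}$ be the test miscoverage.

**Theorem 4.** *Let $\alpha\in(0,1/2]$ and $0<\gamma\le\alpha K^2/(2B)$, and put $d=8m\gamma^2/\big(K^2\alpha(1-\alpha)\big)$. There are two conditional score laws with bounded densities for which every threshold rule satisfies*

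$$
\mathbb P_0\big(P_e^{(0)}(\widehat\tau)\le\alpha-\gamma\big)+\mathbb P_1\big(P_e^{(1)}(\widehat\tau)\ge\alpha+\gamma\big)\ \ge\ \max\Big\{1-\sqrt{d/2},\ \tfrac12e^{-d}\Big\}. \tag{9}
$$

This contains Theorem 8 of Pournaderi (2026a), which takes $m\ge B^2/(4\alpha K^2)$ and $\gamma^2=K^2\alpha(1-\alpha)/(32m)$. In that case $\gamma^2\le\alpha^2K^4/(8B^2)$ and $d=1/4$, so (9) applies and its right side exceeds $1/2$. One of the two probabilities is then at least $1/4$. For an $(\alpha,\delta)$-PAC rule the second is at most $\delta$, so the first is at least $1/2-\delta$.

The proof (Appendix B) keeps that paper's idea of a perturbation proportional to $v$. It shifts the mass above one fixed point by exactly $\pm\gamma$, so only the side of that point on which $\widehat\tau$ falls matters.

**Remark 5** (The confidence level). If both probabilities in (9) are at most $\delta<1/4$, then

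$$
m\ \ge\ \frac{K^2\alpha(1-\alpha)}{8\gamma^2}\,\log\frac1{4\delta}.
$$

This dependence on $\delta$ was anticipated in the discussion of Pournaderi (2026a). For ratios in $\{0,B\}$, Bourigault and Bourigault (2026) obtain the same order in off-policy certification, also from Bernoulli tail probabilities shifted by $\pm\gamma$. Isaev et al. (2026) prove related minimax bounds at the $\chi^2$ scale.

## 5 Discussion

**What the argument enables.** The deficit affects computation as well as proofs. In Pournaderi (2026a), the Bentkus certificate is evaluated over a partition of the possible deficits into 1999 intervals. It also depends on $\rho_\alpha$, whose estimation requires a separate test, a margin rule and a consistency proof (Section 5.4 and Proposition 17 there). Corollary 3 needs one evaluation of $\mathrm{Bk}_m$ for each candidate $\gamma$, and only upper bounds on $v$, $K^2$ and $\Lambda(\alpha)$. Those steps can therefore be dropped.

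**Open questions.** The upper bound has scale $\sigma_\alpha^2$ and the lower bound has scale $\alpha(1-\alpha)K^2$. We do not address whether a rule other than the weighted quantile can attain the smaller scale.

## Appendix A. Proofs for Section 3

**Proof of Theorem 1.** If $\gamma\ge\beta$ then $\pi=0$. Otherwise define $q,h,U$ by (3), and write $\widehat\tau=\widehat\tau(\beta)$.

*Step 1 (a sum with known mean).* By (1), $Q(S\ge q)\ge\alpha+\gamma$. Hence

$$
0\le h\le1,\qquad \mathbb E_Qh=\alpha+\gamma,\qquad \mathbb E_PU=-\gamma,\qquad -\beta B\le U\le\alpha B .
$$

If $P_e(\widehat\tau)>\alpha+\gamma$, then $\widehat\tau<q$ by (1). In that case $h(Z_i)\le\mathbf 1\{S_i>\widehat\tau\}$ for all $i$, and (2) gives $\sum_iU(Z_i)\ge0$.

*Step 2 (Markov's inequality).* Let $\psi(\lambda)=\log\mathbb E_Pe^{\lambda U}$. By Step 1, $\pi\le e^{m\psi(\lambda)}$ for $\lambda\ge0$. To prove (8), it suffices to show that

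$$
\psi(\lambda)\le-\lambda\gamma+\lambda^2W/2\qquad\text{at }\lambda=\gamma/W .
$$

For $W=B^2/4$ this follows from Taylor's formula. Indeed, $\psi''$ is the variance of $U$ under a tilted law, which is at most $B^2/4$ because $U$ lies in an interval of length $B$.

For $W=\mathbb E_PU^2+\alpha B\gamma/3$, use

$$
(1-x/3)(e^x-1-x)\le x^2/2\qquad(x\in\mathbb R).
$$

This holds because the right side minus the left vanishes at $0$ together with its derivative, and has second derivative $(1-(1-x)e^x)/3\ge0$. At $x=\lambda U$, the first factor is at least $1-\lambda\alpha B/3=\mathbb E_PU^2/W>0$, and the second is nonnegative. Taking expectations gives $\psi(\lambda)\le\mathbb E_Pe^{\lambda U}-1\le-\lambda\gamma+\lambda^2W/2$. This proves (8), and with it (4).

*Step 3 (the second moment).* Since $h^2\le h$,

$$
\mathbb E_PU^2=\mathbb E_Q\big[v(\alpha-h)^2\big]\le\mathbb E_Q\big[v\big(\alpha^2+(1-2\alpha)h\big)\big]. \tag{10}
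$$

The factor multiplying $v$ is nonnegative, so $v\le B$ gives $\mathbb E_PU^2\le B\alpha(1-\alpha)+(1-2\alpha)B\gamma$. The second choice in (8) thus has $2W\le2B\alpha(1-\alpha)+2B\gamma$, which proves (5).

Next, $vh\le\rho_\alpha h+(v-\rho_\alpha)^+$ pointwise, so

$$
\mathbb E_Q[vh]\le\rho_\alpha\mathbb E_Qh+\int_{1-\alpha}^1\big(F_v^{-1}(u)-\rho_\alpha\big)\,du=\Lambda(\alpha)+\rho_\alpha(\mathbb E_Qh-\alpha). \tag{11}
$$

For $\alpha\le1/2$, (10) and (11) give $\mathbb E_PU^2\le\sigma_\alpha^2+(1-2\alpha)\rho_\alpha\gamma$, and (8) proves (6).

Finally, the two entries in (7) are the values of $\gamma$ at which the right sides of (4) and (5) equal $\delta$. The last assertion follows from $\sqrt{x+y}\le\sqrt x+\sqrt y$. ∎

**Proof of Corollary 3.** Define $h$ and $U$ by (3) with $a$ in place of $\alpha$ and $\beta=1-a$, so that $\mathbb E_Qh=a+\gamma=\alpha$. Inequality (11) holds for every $h$ with values in $[0,1]$, and now gives $\mathbb E_Q[vh]\le\Lambda(\alpha)$. By (10) with $a$ in place of $\alpha$, we have $\mathbb E_PU^2\le V$. The first bound follows from (8) with the same substitution.

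The variables $T_i=U(Z_i)+\gamma$ are centred, are at most $aB+\gamma$, and have variance at most $V$. By Step 1, failure implies $\sum_iT_i\ge m\gamma$. Bentkus's inequality gives the second bound. ∎

## Appendix B. Proof of Theorem 4

Put $\varepsilon(x)=\gamma v(x)/K^2$. Then

$$
0\le\varepsilon\le\alpha/2\le(1-\alpha)/2,\qquad \mathbb E_Q\varepsilon=\gamma,\qquad \mathbb E_P\varepsilon^2=\gamma^2/K^2 .
$$

Given $X=x$, toss a coin with success probability $\alpha-\varepsilon(x)$ if $j=0$ and $\alpha+\varepsilon(x)$ if $j=1$. Draw $S$ uniformly from $(\frac12,1)$ on success and from $(0,\frac12)$ otherwise.

Then $P_e^{(0)}(\frac12)=\alpha-\gamma$ and $P_e^{(1)}(\frac12)=\alpha+\gamma$. Miscoverage is nonincreasing in the threshold, so the left side of (9) is at least $\mathbb P_0(A)+\mathbb P_1(A^c)$, where $A=\{\widehat\tau\ge\frac12\}$.

Bounding the relative entropy of two coins by their $\chi^2$-divergence gives

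$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le m\,\mathbb E_P\frac{4\varepsilon^2}{(\alpha+\varepsilon)(1-\alpha-\varepsilon)}\le\frac{8m\,\mathbb E_P\varepsilon^2}{\alpha(1-\alpha)}=d .
$$

For any two laws with relative entropy at most $d$ and any event $A$, the sum $\mathbb P_0(A)+\mathbb P_1(A^c)$ is at least $1-\sqrt{d/2}$ by Pinsker's inequality, and at least $\frac12e^{-d}$ by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemmas 2.5 and 2.6). ∎
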